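# On the Computational Equivalence of Gaussian and Non-Gaussian Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational theory of single-index models $x\mapsto\phi(x\cdot\theta^*)$ was built for Gaussian inputs, and has been extended to other inputs one class of algorithms at a time. We compare the learning problems themselves. For a polynomial link, a random direction and noisy binary labels, we give polynomial-time reductions that change the input distribution while keeping the link, the direction, the dimension and essentially the sample size. They lose a factor $d^{\varepsilon}$ in signal strength, for any $\varepsilon>0$. An isotropic distribution with a spectral gap is at least as hard as the Gaussian. This covers all isotropic log-concave measures and all bounded product measures, including the hypercube. If its score is also Lipschitz, it is no harder than the Gaussian. The optimal sample exponent of polynomial-time algorithms is then exactly the Gaussian one, without any complexity conjecture. The main tool is a dimension-free coupling that makes any vector with a spectral gap a nearly independent summand of a Gaussian vector.

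## 1. Introduction

In a single-index model, the label depends on an input $x\in\mathbb R^d$ only through $x\cdot\theta^*$. For Gaussian inputs, the cost of finding $\theta^*$ is governed by the Hermite expansion of the link. If its first non-constant term has degree $s\ge2$, online SGD needs about $d^{s-1}$ samples [BGJ21], and better algorithms need about $d^{s/2}$ [DNGL23]. Once transformations of the label are accounted for, the latter rate is optimal among statistical-query and low-degree algorithms [DPLB24].

Bruna, Pillaud-Vivien and Zweig [BPZ23] asked how much of this depends on Gaussianity. They analysed SGD for spherically symmetric inputs and, when $s\le2$, for inputs with nearly Gaussian two-dimensional marginals. They left open the cases of other algorithms, unknown links and weakly dependent coordinates. The symmetric case now has algorithms that match statistical-query and low-degree lower bounds [JKMS25, LM26]. For independent coordinates, SGD is known to behave as in the Gaussian case over nearly linear time horizons [GJ25, You26]. All these results concern a given algorithm or a restricted model of computation. They leave open whether some other algorithm could exploit the input distribution to beat the Gaussian rate.

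Reductions are the tool for such a question. They have shown that several computational barriers do not depend on the law of the *noise* [BB20, LBP25, BH26], by changing independent entries one at a time. Changing the law of the *inputs* is a different task. A nonlinear map applied to $x$ generally destroys the single-index structure, and the target coordinates may be dependent.

We construct such reductions in both directions, and obtain three results.

1. In the planted setting, a spectral gap makes a distribution at least as hard as the Gaussian for every polynomial link. With a Lipschitz score as well, the two problems are equivalent (Theorem 3.1).
2. Any Gaussian multi-index model can be turned into a multi-index model over any distribution with a spectral gap. The hidden subspace is unchanged, and the labels are not used (Theorem 4.1).
3. A Lipschitz score alone lets us convert data with an unknown smooth link into Gaussian data, for every $\theta^*$ (Theorem 4.3). This gives recovery from $d^{\max(1,s/2)+\varepsilon}$ samples whenever the $s$-th average derivative of the link is not too small (Corollary 4.4).

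To our knowledge, these are the first reductions between Gaussian and general non-Gaussian inputs that preserve the sample exponent of single-index learning.

## 2. Preliminaries and Problem Setup

**Conventions.** We write $\gamma$ for the standard Gaussian measure, $H_j$ for the monic Hermite polynomials, and $\phi_\theta(x)=\phi(x\cdot\theta)$ for a unit vector $\theta$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $\Pi_j$ is the projection of $L^2(\gamma)$ onto Hermite degree $j$.

The input distribution $\nu=\nu_d$ is known, and $d\to\infty$ with all degrees fixed. We write $u\lesssim v$ for $u\le d^{o(1)}v$, and call a quantity *negligible* if it is $d^{-\omega(1)}$. Algorithms use real arithmetic. We treat samplers as exact. Arbitrary inverse-polynomial accuracy in total variation is enough, since these errors add up over polynomially many calls.

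**The planted problem.** Let $[F]$ be the function $F$ clipped to $[-1,1]$. We denote by $\mathbb M(\nu,F)$ the law of $(x,y)$ where
$$x\sim\nu,\qquad y\in\{\pm1\},\qquad \mathbb E[y\mid x]=[F](x).$$
For a known link $\phi$ and $b>0$, the problem $\mathsf{SIM}(\nu,\phi,b)$ draws $\theta^*$ uniformly on the sphere and provides independent samples from $\mathbb M(\nu,d^{-b}\phi_{\theta^*})$. An algorithm *solves* it if it returns a unit vector $\hat\theta$ with $|\hat\theta\cdot\theta^*|\to1$ in probability. One should think of $b$ as an arbitrarily small constant.

**Assumptions on the data.** Let $X\sim\nu$, and let $U=X+W$ with $W\sim\mathcal N(0,hI_d)$ independent of $X$. We call the conditional law $\nu(\cdot\mid U)$ the *posterior at level $h$*.

**Assumption G (Spectral gap).** There are known $h>0$ and $\kappa\in(0,1]$, with $h,h^{-1},\kappa^{-1}\lesssim1$, such that
$$\mathbb E\operatorname{Var}(f(X)\mid U)\ \ge\ \kappa\operatorname{Var}f(X)\qquad\text{for all }f\in L^2(\nu).\tag{1}$$
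Both $\nu$ and its posteriors at level $h$ can be sampled in polynomial time.

**Assumption S (Lipschitz score).** We have $\nu\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\sup_x\|\nabla^2V(x)\|_{\rm op}\le\beta\lesssim1$. The posteriors at levels $h\le1/(2\beta)$ can be sampled in polynomial time.

The sampling clause of Assumption S is automatic if $\nabla V$ can be evaluated, because these posteriors are strongly log-concave with condition number at most $3$ [Dal17].

**Example 2.1.** If $\nu$ has Poincaré constant $C_P$, then (1) holds for every $h$ with $\kappa=h/(h+C_P)$ [KO24, Theorem 1.1]. Isotropic log-concave measures have $C_P=O(\log d)$ [Kla23], and their posteriors can be sampled given access to the density [LV07]. They therefore satisfy Assumption G. Any product measure on $[-B,B]^d$ satisfies (1) with $h=B^2$ and $\kappa=1/4$ (Appendix A), and its posteriors are again products.

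Both assumptions hold for isotropic log-concave measures with Lipschitz score. These include whitened Markov random fields with a smooth and uniformly convex energy. Assumption S by itself allows arbitrary multimodality.

**Average derivatives.** Our reductions preserve the tensors $\mathbb E_\nu\nabla^jF$. For $F=\phi_\theta$ these equal $c_j\theta^{\otimes j}$, where
$$c_j=\mathbb E_\nu\,\phi^{(j)}(x\cdot\theta).$$
They are the quantities behind average-derivative and score-function estimators [HS89, JSA14]. Under $\gamma$ they are the Hermite coefficients, and $\|p\|_\gamma^2=\sum_j|\mathbb E_\gamma\nabla^jp|^2/j!$.

A polynomial is determined by its average derivatives through a triangular linear system. For a given degree $k$, we can therefore define two maps.

- For smooth $F$, $\mathsf TF$ is the element of $\mathcal P_k$ with $\mathbb E_\gamma\nabla^j(\mathsf TF)=\mathbb E_\nu\nabla^jF$ for $0\le j\le k$. In particular $\mathsf T\phi_\theta=\sum_{j\le k}c_j(H_j)_\theta/j!$.
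- For $p\in\mathcal P_k$, $\mathsf Jp$ is the element of $\mathcal P_k$ with $\mathbb E_\nu\nabla^j(\mathsf Jp)=\mathbb E_\gamma\nabla^jp$ for $0\le j\le k$. We extend $\mathsf J$ by zero on $\mathcal P_k^\perp$, which gives an operator $L^2(\gamma)\to L^2(\nu)$.

The map $\mathsf J$ is defined when $\nu$ has all moments. It sends Hermite polynomials to the classical Appell polynomials of $\nu$, and it inverts $\mathsf T$ on $\mathcal P_k$.

**Definition 2.2 (Signed couplings).** A *signed coupling* from $\mu$ to $\mu'$ is a polynomial-time randomized map $X\mapsto(X',\sigma)$, with $\sigma\in\{\pm1\}$, such that $X'\sim\mu'$ when $X\sim\mu$. Its operator is the contraction $\mathsf S:L^2(\mu)\to L^2(\mu')$ given by
$$\mathsf Sf(X')=\mathbb E[\sigma f(X)\mid X'].$$
An operator $\mathsf B$ has *cost* $\Lambda\le d^{O(1)}$ if $\|\mathsf B-\Lambda\mathsf S\|_{\rm op}$ is negligible for some signed coupling $\mathsf S$. It is *cheap* if it has a cost $\Lambda\lesssim1$.

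The point of this definition is that
$$(x,y)\sim\mathbb M(\mu,F)\ \Longrightarrow\ (x',\sigma y)\sim\mathbb M(\mu',\mathsf S[F]),\tag{2}$$
and that $\mathbb M(\mu',F)$ and $\mathbb M(\mu',F')$ are within $\frac12\|F-F'\|_{\mu'}$ in total variation. So an operator of cost $\Lambda$ can be applied to an unknown regression function, one sample at a time, at the price of dividing the signal by $\Lambda$.

Costs obey three rules:

- A cost can be increased, by multiplying $\sigma$ with an independent biased sign.
- Costs multiply under composition.
- For known coefficients $w_i$, the sum $\sum_iw_i\mathsf B_i$ has cost $\sum_i|w_i|\Lambda_i$. One picks $i$ with probability proportional to $|w_i|\Lambda_i$, runs the $i$-th coupling, and multiplies $\sigma$ by the sign of $w_i$.

## 3. Computational Equivalence in the Planted Setting

Our main result compares two problems that differ only in their inputs and, slightly, in their noise level. Isotropic means centered with identity covariance.

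**Theorem 3.1 (Equivalence).** *Let $\nu$ be isotropic and satisfy Assumption G. Let $\phi$ be a non-constant polynomial, let $0<b'<b$, and let $n\le d^{O(1)}$.*

*(i) If $\mathsf{SIM}(\nu,\phi,b)$ is solvable in polynomial time from $n$ samples, then $\mathsf{SIM}(\gamma,\phi,b')$ is solvable in polynomial time from $n+\lceil d^{2b}\rceil$ samples.*

*(ii) If $\nu$ also satisfies Assumption S, the same holds with $\nu$ and $\gamma$ exchanged.*

Let $\alpha_\nu(\phi)$ be the infimum of those $\alpha>0$ such that, for some $b>0$, $\mathsf{SIM}(\nu,\phi,b)$ is solvable in polynomial time from $O(d^\alpha)$ samples.

**Corollary 3.2 (Universality of the computational threshold).** *For isotropic $\nu$ and every non-constant polynomial $\phi$,*
$$\alpha_\nu(\phi)\ge\alpha_\gamma(\phi)\ \text{ under Assumption G},\qquad \alpha_\nu(\phi)=\alpha_\gamma(\phi)\ \text{ under Assumptions G and S}.$$

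The exponent $\alpha_\gamma(\phi)$ is believed to be $\max(1,s/2)$, where $s$ is the information exponent of $\phi$. Proving this would require lower bounds against all efficient algorithms. The corollary holds whatever the true value is. For instance, an algorithm that beats the exponent $s/2$ on the hypercube, or on any one family of isotropic convex bodies, would beat it on Gaussian data. There is no restriction on $s$, and $\nu$ need not match any Gaussian moment beyond the second.

Keeping the same link is delicate. Under $\nu$, the link $H_s$ acquires small components of degree below $s$, which an algorithm might exploit. A reduction has to reproduce them, although they are absent from the Gaussian model. Their size is controlled as follows.

**Proposition 3.3.** *Let $\nu$ be isotropic and satisfy Assumption G, and set $e_m(\theta)=\mathbb E_\nu H_m(x\cdot\theta)$. For fixed $m\ge1$ and $\varepsilon>0$, a uniform $\theta$ satisfies*
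$$|e_m(\theta)|\le d^{\,\varepsilon-\lceil m/2\rceil/2}\qquad\text{with probability }1-o(1).$$

On the Gaussian side, a signed coupling can lower the degree of the link by one or by two while losing a factor $d^{-1/2}$. Lowering it by $m$ therefore loses $d^{-\lceil m/2\rceil/2}$. The two scales agree, so the extra components can be produced from Gaussian data.

## 4. Two Reductions Valid in Every Direction

Theorem 3.1 rests on two constructions that need neither isotropy nor a prior on $\theta^*$.

### 4.1. From Gaussian to non-Gaussian data

Suppose we could write a Gaussian vector as $G=aX+\xi$, with $X\sim\nu$ and $\xi$ independent of $X$. A label depending on $G\cdot\theta$ would then depend on $X$ only through $X\cdot\theta$. Cramér's theorem rules this out unless $\nu$ is Gaussian. The next result shows that it holds with exponentially small error on each low-dimensional projection.

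**Theorem 4.1 (Approximate Cramér decomposition).** *Let $\nu$ satisfy (1), let $N\ge1$, and put $a=(2Nh)^{-1/2}$. There is a coupling of $G\sim\gamma$ and $X\sim\nu$ with the following properties.*

*(i) Either vector can be sampled given the other, using $N$ posterior draws, at most one draw from $\nu$, and $O(Nd)$ further operations.*

*(ii) Let $\eta\in(0,1)$ and $r\ge1$ satisfy $N\ge20\kappa^{-2}r\log(44/\eta)$. For every $\Theta\in\mathbb R^{d\times r}$ with orthonormal columns, there is a random vector $\zeta$, independent of $X$ and distributed as $\Theta^\top(G-aX)$, such that*
$$\mathbb P\big(\Theta^\top G\neq a\,\Theta^\top X+\zeta\big)\le\eta .$$

The coupling does not depend on $\Theta$, and the bound does not depend on $d$. If a label of any kind has law $P(\cdot\mid\Theta^\top G)$, then $(X,y)$ is within $\eta$ of the multi-index model over $\nu$ with subspace $\Theta$ and channel $z\mapsto\mathbb E\,P(\cdot\mid az+\zeta)$.

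The rate $a\asymp1/\sqrt{\log(1/\eta)}$ is optimal. On the hypercube with $\Theta=e_1$, comparing characteristic functions at frequency $\pi/(2a)$ gives $2\eta\ge e^{-\pi^2/(8a^2)}$.

Signed couplings can undo the smoothing caused by $\zeta$.

**Theorem 4.2.** *Under Assumption G, the operators $\mathsf J$ and $\mathsf J^*$ are cheap for every fixed degree $k$. The bounds on their cost and error depend on $\nu$ only through $h$ and $\kappa$.*

### 4.2. From non-Gaussian to Gaussian data

For the converse, we first condition on a very accurate observation of $X$. After rescaling, the posterior is so well conditioned that its operator $\mathsf J$ is almost an isometry. We then invert the reduction of Theorem 4.2 by a Neumann series of bounded length.

**Theorem 4.3.** *Let $\nu$ satisfy Assumption S, and fix $k\ge1$ and $\varepsilon,A>0$. There are an integer $K=K(k,\varepsilon,A)$ and a signed coupling $\mathsf S$ from $\nu$ to $\gamma$ such that, for large $d$ and all $F\in C^{K+1}$ with finite right-hand side,*
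$$\|d^{\varepsilon}\,\mathsf SF-\mathsf TF\|_\gamma\ \le\ d^{-A}\Big(\sum_{j=0}^{K+1}\mathbb E_\nu|\nabla^jF|^2\Big)^{1/2}.$$

Thus one map, which knows neither $\phi$ nor $\theta$, converts every smooth single-index model over $\nu$ into a Gaussian one with link $d^{-\varepsilon}\sum_{j\le k}c_jH_j/j!$.

**Corollary 4.4 (Unknown link, arbitrary direction).** *Let $\nu$ satisfy Assumption S, and fix $s\ge1$ and $\varepsilon>0$. There is a polynomial-time algorithm with the following guarantee. Let $\phi:\mathbb R\to[-1,1]$ have derivatives of each order bounded independently of $d$, and let $\theta^*$ be any unit vector with $|c_s|\ge d^{-o(1)}$. From $O(d^{\max(1,s/2)+\varepsilon})$ samples of $\mathbb M(\nu,\phi_{\theta^*})$, the algorithm returns $\hat\theta$ with $|\hat\theta\cdot\theta^*|\to1$ in probability.*

Score-function methods [JSA14] use $s$ derivatives of the density. Here two suffice for every $s$, and the rate is the Gaussian one. Some regularity of $\nu$ is necessary. On the hypercube, with $\theta^*=e_i$ and $\phi=\cos$, we have $c_2=-\cos1$, yet the labels are independent of the inputs.

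**Remark 4.5.** Under both assumptions, Theorems 4.2 and 4.3 turn the Gaussian model with link $H_s$ and the model over $\nu$ with the corresponding Appell link into each other, for every $\theta^*$. This equivalence therefore holds under any prior on $\theta^*$, sparse priors included.

## 5. Conclusion and Perspectives

A spectral gap carries Gaussian hardness over to $\nu$, and a Lipschitz score carries Gaussian algorithms over to $\nu$. Neither symmetry nor independence of the coordinates is needed.

The equivalence has limits. It concerns noisy labels and a known input distribution. It does not describe the trajectory of SGD on the original data. For distributions without a smooth density, such as the hypercube, we prove only $\alpha_\nu\ge\alpha_\gamma$. It remains open whether equality holds there, and whether the loss in signal strength can be reduced to a constant factor.

## References

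- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- [BH26] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
- [BPZ23] J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804.
- [Dal17] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. JRSS B, 2017.
- [DNGL23] A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
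- [GJ25] R. Gheissari, A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
- [HS89] W. Härdle, T. Stoker. Investigating smooth multiple regression by the method of average derivatives. JASA, 1989.
- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- [JSA14] M. Janzamin, H. Sedghi, A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. Preprint, 2014.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
- [KO24] B. Klartag, O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
- [LBP25] M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
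- [LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- [LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- [You26] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

# Appendix

The proofs appear in logical order. Appendix A records two facts about the gap inequality. Appendices B, C and D prove the results of Section 4, and Appendix E deduces those of Section 3.

## A. Two Facts about the Gap Inequality

**Bounded product measures.** Take $d=1$ and $h=B^2$. Let $\gamma_h$ be the density of $W$ and $q$ that of $U$. Then
$$\mathbb E\operatorname{Var}(f(X)\mid U)=\frac12\iint(f(x)-f(x'))^2\Big(\int\frac{\gamma_h(u-x)\gamma_h(u-x')}{q(u)}\,du\Big)\nu(dx)\nu(dx').$$
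Since $q\le(2\pi h)^{-1/2}$, the inner integral is at least $2^{-1/2}e^{-(x-x')^2/4h}\ge2^{-1/2}e^{-1}>1/4$.

So the operator $f\mapsto\mathbb E[f(X)\mid U]$ fixes constants, preserves means, and has squared norm at most $3/4$ on centered functions. Tensor products inherit these three properties. This gives (1) in every dimension.

**Lemma A.1 (Moments).** *If (1) holds, then $\operatorname{Var}(X\cdot\theta)\le h/\kappa$ for every unit $\theta$. If moreover $h,\kappa^{-1}\lesssim1$, then $\sup_\theta\mathbb E|(X-\mathbb EX)\cdot\theta|^m\lesssim1$ for every fixed $m$.*

*Proof.* For bounded $f$, (1) gives $\kappa\operatorname{Var}f(X)\le\mathbb E(f(X)-f(U))^2$. Applying this to truncations of $x\cdot\theta$ proves the first claim.

Now center $X$, put $z=X\cdot\theta$, and take $f(x)=\min(|x\cdot\theta|,R)^m$. Letting $R\to\infty$ gives
$$\mathbb E|z|^{2m}\le(\mathbb E|z|^m)^2+C_m\kappa^{-1}\big(h\,\mathbb E|z|^{2m-2}+h^m\big).$$
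We conclude by induction on $m\ge2$. ∎

Suppose that $\nu$ is centered and satisfies Assumption G. Let $F=d^{-b}\phi_\theta$, where $b>0$ and $\phi$ is a polynomial with coefficients $\lesssim1$. Then $\|F-[F]\|_\nu^2\le\mathbb E_\nu F^{2m}\lesssim d^{-2bm}$ for every $m$. Clipping is therefore negligible for such functions, and we ignore it below.

## B. Proof of Theorem 4.1

We run the proximal sampler of [LST21] and keep track of the noise it consumes. Identity (3) is a discrete analogue of the Lyons–Zheng forward–backward decomposition. The Fourier step follows Nagaev's spectral method for Markov chains.

**The coupling.** Let $X_0=X\sim\nu$. For $i=1,\dots,N$, draw a fresh $W_i\sim\mathcal N(0,hI_d)$ and set
$$U_i=X_{i-1}+W_i,\qquad X_i\sim\nu(\cdot\mid U_i),\qquad W_i'=U_i-X_i .$$
The sequence $(X_0,U_1,X_1,\dots,U_N,X_N)$ is a stationary two-block Gibbs chain, so its law is invariant under reversal. Hence $X_N,W_1',\dots,W_N'$ are independent, with $X_N\sim\nu$ and $W_i'\sim\mathcal N(0,hI_d)$.

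Take an independent $Z\sim\gamma$ and define $G=Z/\sqrt2+a\sum_iW_i'$. Then $G\sim\gamma$, and telescoping gives
$$G=aX+\xi,\qquad \xi=\frac Z{\sqrt2}+a\Big(\sum_{i=1}^NW_i-X_N\Big).\tag{3}$$

This samples $G$ given $X$. To sample $X$ given $G$, draw $(Z,W'_1,\dots,W'_N)$ from its Gaussian conditional law, draw $X_N\sim\nu$, and run the chain backwards. This proves (i).

**Fourier estimate.** For $t\in\mathbb R^d$, define on complex $L^2(\nu)$
$$\mathsf Q_tf(x)=\mathbb E\big[e^{it\cdot W_1}f(X_1)\mid X_0=x\big].$$
These operators have three properties.

- $\mathsf Q_t$ maps constants to constants, because $W_1$ is independent of $X_0$.
- $\mathsf Q_0=\mathsf P^*\mathsf P$ with $\mathsf Pf=\mathbb E[f(X)\mid U]$. By (1), it has norm at most $1-\kappa$ on centered functions.
- By conditional Cauchy–Schwarz, $\|\mathsf Q_t-\mathsf Q_0\|_{\rm op}^2\le\mathbb E|e^{it\cdot W_1}-1|^2\le h|t|^2$.

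Together they give
$$\operatorname{Var}(\mathsf Q_tf)\le\big(1-\kappa+\sqrt h\,|t|\big)^2\operatorname{Var}f .$$

For $\omega\in\mathbb R^r$, put $t=a\Theta\omega$, so that $\sqrt h|t|=|\omega|/\sqrt{2N}$. Let $f_t(x)=e^{-it\cdot x}$. By (3) and the Markov property,
$$\mathbb E\big[e^{i\omega\cdot\Theta^\top\xi}\mid X\big]=e^{-|\omega|^2/4}\,(\mathsf Q_t^Nf_t)(X).$$
If $|\omega|\le\kappa\sqrt{N/2}$, then $\operatorname{Var}(\mathsf Q_t^Nf_t)\le(1-\kappa/2)^{2N}\le e^{-\kappa N}$. Otherwise we use $|\mathsf Q_t^Nf_t|\le1$ and $e^{-|\omega|^2/4}\le e^{-\kappa^2N/8}$. In both cases,
$$\operatorname{Var}\Big(\mathbb E\big[e^{i\omega\cdot\Theta^\top\xi}\mid X\big]\Big)\le e^{-\kappa^2N/8}\,e^{-|\omega|^2/4}.$$

**Total variation.** Let $p$ be the density of $\Theta^\top\xi$, and $p_X$ its conditional density given $X$. By Plancherel's identity,
$$\mathbb E\int(p_X-p)^2\le\pi^{-r/2}e^{-\kappa^2N/8}.$$

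By Lemma A.1, each coordinate of $\Theta^\top\xi$ has variance at most $(1+a\sqrt{h/\kappa})^2\le4$. So $\Theta^\top\xi$ leaves the ball of radius $\sqrt{8r/\eta}$ around its mean with probability at most $\eta/2$. This ball has volume at most $(16\pi e/\eta)^{r/2}$. Using Cauchy–Schwarz inside the ball, we obtain
$$\frac12\,\mathbb E\int|p_X-p|\ \le\ \frac12\Big(\frac{16e}\eta\Big)^{r/4}e^{-\kappa^2N/16}+\frac\eta2\ \le\ \eta .$$
A maximal coupling of $p_X$ and $p$, performed conditionally on $X$, produces $\zeta$. ∎

## C. Cheap Operators: Proof of Theorem 4.2

The first lemma isolates one Hermite degree with a signed combination of noise operators. This device goes back to Pisier's work on the Rademacher projection.

**Lemma C.1.** *For fixed $j$ and any known unit vector $v$, the operators $\Pi_j$, $\partial_v\Pi_j$ and $d^{-1/2}\Delta\Pi_j$ on $L^2(\gamma)$ are cheap.*

*Proof.* The Ornstein–Uhlenbeck operator $\mathsf O_\rho=\sum_m\rho^m\Pi_m$ has cost $1$, through the map $g\mapsto\rho g+\sqrt{1-\rho^2}Z$.

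Let $M=\lceil\log^2d\rceil$, let $t_1,\dots,t_M$ be the zeros of the Chebyshev polynomial $T_M$, and put $\rho_l=t_l/2$. The Lagrange polynomials of the nodes $\rho_l$ are
$$\ell_l(\rho)=\frac1M\Big(1+2\sum_{m=1}^{M-1}T_m(t_l)\,T_m(2\rho)\Big).$$
Let $w_l$ be the coefficient of $\rho^j$ in $\ell_l$. Since $|T_m^{(j)}(0)|\le m^j$, we have $\sum_l|w_l|\le(2M)^{j+1}$.

For $m<M$, interpolation is exact, so $\sum_lw_l\rho_l^m=\mathbf 1_{m=j}$. For $m\ge M$, this sum is at most $(2M)^{j+1}2^{-M}$ in absolute value. Hence $\sum_lw_l\mathsf O_{\rho_l}-\Pi_j$ has negligible norm, and $\Pi_j$ is cheap.

Multiplication by $g\cdot v$ equals $\partial_v+\partial_v^*$, where $\partial_v$ lowers the Hermite degree by one and $\partial_v^*$ raises it by one. Therefore
$$\partial_v\Pi_j=\Pi_{j-1}\,(g\cdot v)\,\Pi_j,\qquad d^{-1/2}\Delta\Pi_j=\Pi_{j-2}\,\frac{|g|^2-d}{\sqrt d}\,\Pi_j,$$
with $\Pi_i=0$ for $i<0$.

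Both multipliers are uniformly sub-exponential. Clipping them at $\pm M$ changes them negligibly in $L^4(\gamma)$. By Hölder's inequality and hypercontractivity on the range of $\Pi_j$, it also changes the two operators negligibly. Finally, multiplication by a function $w$ with $|w|\le M$ has cost $M$: keep $g$, and draw $\sigma$ with mean $w(g)/M$. ∎

**Proof of Theorem 4.2.** The coupling and the map $\mathsf J$ both commute with translations of $\nu$, so we may assume in the analysis that $\nu$ is centered.

Use Theorem 4.1 with $N=\lceil\kappa^{-2}\log^2d\rceil$. Then $a,a^{-1}\lesssim1$, and part (ii) holds with negligible $\eta$ for all $r\le k$. Let $\mathsf Kp(X)=\mathbb E[p(G)\mid X]$. By part (i), both $\mathsf K$ and $\mathsf K^*$ have cost $1$. We claim that
$$\|\mathsf K\Pi_j-a^j\mathsf J\Pi_j\|_{\rm op}\ \text{ is negligible for each }j\le k.\tag{4}$$

Let $p$ be a product of Hermite polynomials in distinct coordinates, of total degree $j$. It depends on a set $I$ of at most $k$ coordinates. Take $\zeta$ from Theorem 4.1 for these coordinates, and put $\tilde p(x)=\mathbb E\,p(ax_I+\zeta)$.

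By Lemma A.1, all fixed moments of $G_I$, $X_I$ and $\zeta$ are $\lesssim1$. So for every multi-index $\alpha$, Hölder's inequality gives
$$\big\|\partial^\alpha p(G_I)-\partial^\alpha p(aX_I+\zeta)\big\|_{L^2}\lesssim\eta^{1/4}.$$

We use this bound twice. Taking $\alpha=0$ and conditioning on $X$ shows that $\|\mathsf Kp-\tilde p\|_\nu$ is negligible. Taking expectations shows that, up to a negligible error,
$$\mathbb E_\nu\partial^\alpha\tilde p=a^{|\alpha|}\,\mathbb E_\gamma\partial^\alpha p=a^j\,\mathbb E_\nu\partial^\alpha(\mathsf Jp).$$
The last equality holds because $\mathbb E_\gamma\partial^\alpha p=0$ unless $|\alpha|=j$.

Thus $\tilde p-a^j\mathsf Jp$ is a polynomial in $x_I$ with negligible average derivatives. Its coefficients solve a triangular system of bounded size, with diagonal entries $\alpha!$ and other entries $\lesssim1$. They are therefore negligible, and so is its norm. Summing over the at most $(d+1)^k$ choices of $p$ proves (4).

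Up to negligible errors, we conclude that
$$\mathsf J=\mathsf K\sum_{j\le k}a^{-j}\Pi_j,\qquad \mathsf J^*=\sum_{j\le k}a^{-j}\Pi_j\,\mathsf K^*.$$
Both are cheap by Lemma C.1. All the bounds involved only $d,k,h$ and $\kappa$. ∎

## D. Inverting the Reduction: Proofs of Section 4.2

**Lemma D.1 (Near isometry).** *Let $\mu\propto e^{-\Psi}$, where $\Psi\in C^2$ and $\|\nabla^2\Psi-I\|_{\rm op}\le\delta\le1/2$ everywhere. Let $\mathsf J$ be its operator in degree $K$. Then $\|\Pi_{\le K}-\mathsf J^*\mathsf J\|_{\rm op}\le C_K\delta$.*

*Proof.* Let $p\in\mathcal P_K$, $q=\mathsf Jp$ and $m_j=|\mathbb E_\mu\nabla^jq|^2$, so that $\|p\|_\gamma^2=\sum_jm_j/j!$. The measure $\mu$ has Poincaré constant at most $2$. Hence $\|\nabla^jq\|_\mu^2\le m_j+2\|\nabla^{j+1}q\|_\mu^2$, and so
$$\sum_j\|\nabla^jq\|_\mu^2\le C_K\|p\|_\gamma^2.\tag{5}$$

Let $P_t$ be the semigroup of $dY_t=-\nabla\Psi(Y_t)\,dt+\sqrt2\,dB_t$. The Jacobian $D_t=\partial Y_t/\partial Y_0$ solves $\dot D_t=-\nabla^2\Psi(Y_t)D_t$, so $\|e^tD_t-I\|_{\rm op}\le e^{\delta t}-1$. For a polynomial $f$ we have $\nabla P_tf=\mathbb E[D_t^\top\nabla f(Y_t)\mid Y_0]$. It follows that
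$$\|e^t\nabla P_tf-P_t\nabla f\|_\mu\le(e^{\delta t}-1)\|\nabla f\|_\mu .$$

For $\rho\in(0,1]$, set $\Gamma_j(\rho)=\langle\nabla^jq,\,P_{\log(1/\rho)}\nabla^jq\rangle_\mu$. Then $\Gamma_j(0^+)=m_j$, $\Gamma_0(1)=\|q\|_\mu^2$ and $\Gamma_{K+1}=0$. Since $\frac d{dt}\langle f,P_tf\rangle_\mu=-\langle\nabla f,\nabla P_tf\rangle_\mu$, the previous display gives
$$|\Gamma_j'(\rho)-\Gamma_{j+1}(\rho)|\le(\rho^{-\delta}-1)\,\|\nabla^{j+1}q\|_\mu^2 .$$

We have $\int_0^1(\rho^{-\delta}-1)\,d\rho\le2\delta$. Downward induction on $j$ then yields
$$\Big|\Gamma_j(\rho)-\sum_{l\ge j}\frac{m_l\,\rho^{l-j}}{(l-j)!}\Big|\le2\delta\sum_{l>j}\|\nabla^lq\|_\mu^2 .$$
Take $j=0$ and $\rho=1$, and apply (5). This gives $\big|\|\mathsf Jp\|_\mu^2-\|p\|_\gamma^2\big|\le C_K\delta\|p\|_\gamma^2$, as required. ∎

### D.1. Proof of Theorem 4.3

**Localization.** We condition on a Gaussian observation, as in stochastic localization [Eld13]. Let $\tau=d^{-\varepsilon/k}$ and $U=X+\sqrt\tau Z$. Given $U=u$, the vector $(X-u)/\sqrt\tau$ has law
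$$\mu_u(dx)\propto\exp\big(-|x|^2/2-V(u+\sqrt\tau x)\big)\,dx .$$
For large $d$, Lemma D.1 applies to $\mu_u$ with $\delta=\beta\tau\le\sqrt\tau$.

By Example 2.1, $\mu_u$ satisfies (1) with $h=1$ and $\kappa=1/3$. Its posteriors at level $1$ are rescaled posteriors of $\nu$ at level $\tau/2$, so they can be sampled. Theorem 4.2 therefore applies to $\mu_u$, uniformly in $u$.

**Inversion.** Fix $K\ge k$, and let $\mathsf J_u$ be the operator of $\mu_u$ in degree $K$. Define
$$\mathsf E_u=\Pi_{\le K}-\mathsf J_u^*\mathsf J_u,\qquad \mathsf R_u=\sum_{i=0}^{K-1}\mathsf E_u^{\,i}\,\mathsf J_u^* .$$
The operator $\mathsf R_u$ is a fixed polynomial expression in cheap operators, so it is cheap. By Lemma D.1, for large $d$,
$$\|\mathsf R_u\|_{\rm op}\le2,\qquad\|\mathsf R_u\mathsf J_u-\Pi_{\le K}\|_{\rm op}=\|\mathsf E_u^K\|_{\rm op}\le C_K\tau^{K/2}.$$

Put $F_u(x)=F(u+\sqrt\tau x)$ and $B_u^2=\sum_{j\le K+1}\mathbb E\big[|\nabla^jF(X)|^2\mid U=u\big]$. Let $p_u\in\mathcal P_K$ be defined by
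$$\mathbb E_\gamma\nabla^jp_u=\mathbb E_{\mu_u}\nabla^jF_u=\tau^{j/2}\,\mathbb E[\nabla^jF(X)\mid U=u],\qquad 0\le j\le K.\tag{6}$$
Then $\|p_u\|_\gamma\le B_u$.

The function $F_u-\mathsf J_up_u$ has vanishing average derivatives under $\mu_u$ up to order $K$. Applying the Poincaré inequality $K+1$ times bounds its norm by $(2\tau)^{(K+1)/2}B_u$. Consequently
$$\|\mathsf R_uF_u-p_u\|_\gamma\le C_K\tau^{K/2}B_u .\tag{7}$$

**Averaging.** The operator $\mathsf D=\sum_{j\le k}\tau^{-j/2}\Pi_j$ has norm $d^{\varepsilon/2}$ and cost $\lesssim d^{\varepsilon/2}$. So $\mathsf D\mathsf R_u$ has cost $d^{\varepsilon}$, through some signed coupling $\mathsf S_u$. By (6), $\mathbb E[\mathsf Dp_U]=\mathsf TF$.

On input $X$, our coupling draws $U$ and runs $\mathsf S_U$ on $(X-U)/\sqrt\tau$. Given $U$, the output vector has law $\gamma$, so it is independent of $U$. Hence $\mathsf SF=\mathbb E[\mathsf S_UF_U]$. By (7) and Minkowski's inequality,
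$$\|d^\varepsilon\mathsf SF-\mathsf TF\|_\gamma\le\big(C_Kd^{\varepsilon/2}\tau^{K/2}+d^{-\omega(1)}\big)\,(\mathbb EB_U^2)^{1/2}.$$
Any $K>k(1+2A/\varepsilon)$ gives the theorem. ∎

### D.2. Proof of Corollary 4.4

After converting the data, we run a version of the partial-trace estimator of [DPLB24]. Write $\theta=\theta^*$, and set $n=\lceil d^{\max(1,s/2)+\varepsilon}\rceil$ and $\lambda=c_sd^{-\varepsilon/4}$. For large $d$ we have $\lambda^2n\ge d^{\max(1,s/2)+\varepsilon/3}$.

Apply Theorem 4.3 with degree $s$ and parameter $\varepsilon/8$. Then apply $(d^{-1/2}\Delta)^i\partial_v^{\,l}\,\Pi_s$ at cost $d^{\varepsilon/8}$. With $j=s-2i-l$, this produces samples $(g,y)$ with $g\sim\gamma$ and
$$\mathbb E[y\mid g]=\lambda\,d^{-i/2}\,(v\cdot\theta)^l\,H_j(g\cdot\theta)/j!,$$
up to an $L^2$ error $O(d^{-A})$, where $A$ is as large as we wish.

*Even $s$.* Take $j=2$ and $l=0$. The empirical mean of $y(gg^\top-I)$ over $n$ samples has expectation $\lambda d^{-(s-2)/4}\theta\theta^\top$, up to $O(d^{-A})$. Its deviation is $O_P(\sqrt{d/n})$ in operator norm, by Bernstein's inequality and a net argument. Since $\lambda^2n\gg d^{s/2}$, its top singular vector recovers $\theta$.

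*Odd $s$.* First take $j=1$ and $l=0$. The empirical mean of $yg$ equals $\lambda d^{-(s-1)/4}\theta$ up to an error that is $O_P(\sqrt{d/n})$ in norm and $O_P(n^{-1/2})$ along $\theta$. Let $v$ be its direction. If $s=1$, then $v$ recovers $\theta$.

If $s\ge3$, then $|v\cdot\theta|\ge d^{-1/4}$ with probability $1-o(1)$. Take $j=2$ and $l=1$ on $n$ fresh samples. The rank-one mean again has norm at least $|\lambda|d^{-(s-2)/4}$, and we conclude as in the even case. ∎

## E. Keeping the Link: Proofs of Section 3

### E.1. Proof of Proposition 3.3

A cheap operator has norm $\lesssim1$. Applying this to $\mathsf J$ shows that every polynomial $q$ of bounded degree satisfies
$$\operatorname{Var}_\nu q\lesssim\sum_{j\ge1}|\mathbb E_\nu\nabla^jq|^2.\tag{8}$$

**Moment tensors.** Let $M_l=|\mathbb E_\nu x^{\otimes l}|^2$, so that $M_0=1$ and $M_1=0$. For a unit symmetric tensor $S$, (8) gives $\operatorname{Var}\langle S,x^{\otimes l}\rangle\lesssim\max_{j<l}M_j$. Each $x_i$ is centered with unit variance, so for $l\ge2$,
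$$M_l=\sum_{i=1}^d\ \sup_{|S|=1}\operatorname{Cov}\big(x_i,\langle S,x^{\otimes(l-1)}\rangle\big)^2\lesssim d\max_{j\le l-2}M_j .$$
Hence $M_l\lesssim d^{\lfloor l/2\rfloor}$, and $\mathbb E\langle S,x^{\otimes l}\rangle^2\lesssim d^{\lfloor l/2\rfloor}$. By duality, every $w\in L^2(\nu)$ satisfies
$$|\mathbb E_\nu[w(x)\,x^{\otimes l}]|^2\lesssim d^{\lfloor l/2\rfloor}\|w\|_\nu^2.\tag{9}$$

**Radial fluctuations.** Let $\chi(x)=(|x|^2-d)/\sqrt d$. It is centered, and (8) gives $\mathbb E_\nu\chi^2\lesssim1$. We have $|\nabla\chi|^2\le4(1+|\chi|)$ and $|\nabla^2\chi|=2$, so the product rule gives $|\nabla^j(\chi^i)|\le C_i(1+|\chi|)^i$. By (8),
$$\mathbb E_\nu\chi^{2i}\lesssim(1+\mathbb E_\nu|\chi|^i)^2.$$
Taking $i=2,4,8,\dots$ shows that all fixed moments of $\chi$ are $\lesssim1$.

**Conclusion.** Write $\theta=g/|g|$ with $g\sim\gamma$, and put $v=g/\sqrt d$. The Hermite generating function gives
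$$\sum_m\frac{z^m}{m!}|v|^mH_m(x\cdot\theta)=\exp\Big(\frac{z\,g\cdot x}{\sqrt d}-\frac{z^2|x|^2}{2d}\Big)\exp\Big(\frac{z^2(\chi(x)-\chi(g))}{2\sqrt d}\Big).$$
The first factor equals $\sum_lz^ld^{-l/2}\langle\mathbf H_l(g),x^{\otimes l}\rangle/l!$. Here $\mathbf H_l$ is the Hermite tensor, which satisfies $\mathbb E\langle\mathbf H_l(g),S\rangle^2=l!\,|S|^2$ for symmetric $S$.

So $|v|^me_m(\theta)$ is a fixed linear combination of the terms
$$d^{-(l+i+i')/2}\,\chi(g)^{i'}\,\big\langle\mathbf H_l(g),\,\mathbb E_\nu[\chi(x)^ix^{\otimes l}]\big\rangle,\qquad l+2i+2i'=m .$$
By Cauchy–Schwarz and (9), each term has $L^1(\gamma)$ norm
$$\lesssim d^{-(\lceil l/2\rceil+i+i')/2}=d^{-\lceil m/2\rceil/2}.$$
Since $|v|\to1$ in probability, Markov's inequality finishes the proof. ∎

### E.2. Proof of Theorem 3.1

Let $k=\deg\phi$ and write $\theta=\theta^*$. Each reduction needs $k+1$ real parameters that depend on $\theta$. We try all values on a grid, and select among the resulting estimates.

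**Selection.** Suppose we have a list of $d^{O(1)}$ unit vectors, one of which satisfies $|v\cdot\theta|=1-o(1)$. Suppose we also have $\lceil d^{2b}\rceil$ fresh samples from $\mathbb M(\gamma,d^{-b''}p_\theta)$. Here $0<b''<b$, and $p$ is a polynomial of degree $k$ with bounded coefficients and the same leading coefficient as $\phi$.

For each $v$ in the list, compute the empirical mean of $yH_k(g\cdot v)$. Up to a negligible error, its expectation is $d^{-b''}\phi^{(k)}\,(v\cdot\theta)^k$, where $\phi^{(k)}$ is a non-zero constant. The summands have bounded moments, so the $2m$-th central moment of the mean is $O(d^{-2bm})$ for every fixed $m$.

Taking $m$ large and using a union bound, all deviations are at most $d^{-(b+b'')/2}=o(d^{-b''})$ with probability $1-o(1)$. The vector whose empirical mean is largest in absolute value then satisfies $|v\cdot\theta|=1-o(1)$.

**Proof of (i).** Let $\varepsilon=(b-b')/3$. Expanding $\phi^{(j)}$ in Hermite polynomials gives
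$$\mathbb E_\nu\phi^{(j)}(x\cdot\theta)=\sum_{m=0}^k\frac{e_m(\theta)}{m!}\,\mathbb E_\gamma\phi^{(j+m)},\qquad e_0=1.\tag{10}$$
By the definition of $\mathsf J$, this says that $\phi_\theta=\mathsf J\sum_m\frac{e_m(\theta)}{m!}(\phi^{(m)})_\theta$.

Write $m=2i+l$ with $l\in\{0,1\}$, and let $\mathsf L_m=(d^{-1/2}\Delta)^i\,\partial_1^{\,l}\,\Pi_{\le k}$. This operator is cheap by Lemma C.1, and $\mathsf L_m\phi_\theta=d^{-i/2}\theta_1^{\,l}(\phi^{(m)})_\theta$. Therefore
$$\phi_\theta=\mathsf B_{w^*}\phi_\theta,\qquad\text{where}\quad\mathsf B_w=\mathsf J\sum_{m=0}^kw_m\mathsf L_m,\qquad w_m^*=\frac{d^{\,i/2}\,e_m(\theta)}{m!\,\theta_1^{\,l}} .$$
Note that $\mathsf B_w$ maps $L^2(\gamma)$ to $L^2(\nu)$.

With probability $1-o(1)$, we have $|\theta_1|\ge d^{-1/2-\varepsilon}$ and the bound of Proposition 3.3 holds for all $1\le m\le k$. On this event $w^*\in[-d^{2\varepsilon},d^{2\varepsilon}]^{k+1}$. For every $w$ in this cube, $\mathsf B_w$ has cost $d^{3\varepsilon}=d^{b-b'}$ when $d$ is large.

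Cover the cube by a grid of mesh $1/(nd)$, which has polynomial size. For each grid point $w$, apply the signed coupling of $\mathsf B_w$ to the first $n$ Gaussian samples. Run the given algorithm on the result, stopping it at its time bound.

Let $w$ be the grid point nearest to $w^*$. Then $\|\mathsf B_w\phi_\theta-\phi_\theta\|_\nu\lesssim1/(nd)$. By (2), conditionally on $\theta$, the $n$ transformed samples are within $o(1)$ in total variation of $n$ samples from $\mathbb M(\nu,d^{-b}\phi_\theta)$. So the list of outputs contains a good estimate with probability $1-o(1)$. We apply the selection step to the remaining samples, with $p=\phi$ and $b''=b'$.

**Proof of (ii).** Let $\varepsilon=(b-b')/2$. Apply Theorem 4.3 to every sample, with $A$ so large that the total error over all samples is $o(1)$. The norm on its right-hand side is $\lesssim1$ by Lemma A.1. We obtain samples from
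$$\mathbb M(\gamma,d^{-b'-\varepsilon}p_\theta),\qquad p=\sum_{j\le k}\frac{c_j}{j!}H_j .$$

Let $\bar c_j=\mathbb E_\gamma\phi^{(j)}$. We have $c_k=\bar c_k$. By (10) and Proposition 3.3, $c_j=\bar c_j+o(1)$ for all $j$ with probability $1-o(1)$.

Put $w_j^*=\bar c_j/c_j$ if $\bar c_j\ne0$, and $w_j^*=0$ otherwise. Then $w^*\in[0,2]^{k+1}$ and $\sum_jw_j^*\Pi_jp_\theta=\phi_\theta$. For every $w$ in this cube, the operator $\sum_jw_j\Pi_j$ is cheap, so it has cost $d^{\varepsilon}$.

Search over a grid of mesh $1/(nd)$, as in (i). The grid point nearest to $w^*$ yields $n$ samples within $o(1)$ of $\mathbb M(\gamma,d^{-b}\phi_\theta)^{\otimes n}$, on which the Gaussian algorithm succeeds. We apply the selection step to the remaining converted samples, with $b''=b'+\varepsilon$. ∎

### E.3. Proof of Corollary 3.2

An algorithm for the parameter $b$ also handles any smaller positive parameter, after the labels are flipped at random. So if $O(d^\alpha)$ samples suffice for some $b$, they suffice for some $b<\alpha/2$. Theorem 3.1 then gives an algorithm for the other distribution that also uses $O(d^\alpha)$ samples. ∎
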